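# Layered Online Multi-kernel Learning in Environments with Unknown Dynamics: Sub-linear Time and Sharper Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Online multi-kernel learning (MKL) tracks a nonlinear function without committing to one kernel. The AdaRaker scheme of Shen, Chen and Giannakis attains dynamic regret $O(T^{2/3}\mathcal V^{1/3}\ln T)$ over $T$ slots with loss variation $\mathcal V$. That guarantee needs at least order $T$ random features per kernel, so a slot costs as much as in exact kernel learning. This paper replaces random features by an exact layered representation, which leads to a deterministic scheme (termed AdaLaker). For the same kernels on $d$-dimensional inputs, AdaLaker attains regret $O(\sqrt T+T^{2/3}\mathcal V^{1/3})$. Its amortized time per kernel and slot is $\tilde O(T^{(d-2)/(d+2)})$ for $d\ge3$, and polylogarithmic for $d\le2$. By contrast, every data-independent feature map needs order $T^{d/(d+2)}$ features. Without shift invariance our exponent becomes $(d-2)/d$, which is proved optimal. The same decomposition also improves the regret itself. Against functions that drift by $S$ in the uniform norm, the term $T^{2/3}S^{1/3}$ drops to $T^{2d/(3d+2)}S^{(d+2)/(3d+2)}$ for $d\ge3$, and this rate is minimax optimal.

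**Keywords:** online learning, multi-kernel learning, dynamic regret, multiresolution, computational lower bounds.

## 1. Introduction

Kernel methods turn nonlinear function estimation into a linear problem in a reproducing kernel Hilbert space (RKHS). With streaming data, the right kernel is seldom known, and the sought function may change over time. Moreover, an exact kernel learner revisits all past samples for each prediction.

Shen, Chen and Giannakis (2019) addressed these issues by combining random features (RFs) with ensembles of online learners. Their main result, Theorem 2, bounds the dynamic regret of AdaRaker by $O(T^{2/3}\mathcal V^{1/3}\ln T)$ with high probability. Its proof approximates each kernel to accuracy $T^{-1/2}$, which takes order $dT\ln T$ features. Scalability and the regret guarantee are therefore not available together.

The *goal* of this paper is to obtain both, for every kernel covered by that theorem. There are two obstacles: i) no fixed feature map of small dimension is accurate enough; and ii) the usual tracking bounds charge a change of function by its RKHS norm, which may be large even when the predictions hardly move. One multiresolution decomposition will address both.

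### 1.1 Related works

**Scalable online kernel learning.** With Lipschitz losses, a budget of $B$ random features (Rahimi and Recht, 2007) or stored samples gives regret of order $\sqrt T+T/\sqrt B$. This is tight for learners storing $B$ samples when no smoothness is assumed (Li and Liao, 2022). Cesa-Bianchi et al. (2015) proved related batch lower bounds on kernel evaluations. For the square loss, lower costs are known for Gaussian kernels or under spectral decay (Jézéquel et al., 2019; Li and Liao, 2023). Chaining methods compete with whole Hölder classes (Gaillard and Gerchinovitz, 2015). For Lipschitz functions they reach static regret $\tilde O(\sqrt T+T^{1-1/d})$ in logarithmic time per slot (Liautaud et al., 2025). This settles the static problem for $d\le2$, but not for $d\ge3$.

**Learning with unknown dynamics.** The order $T^{2/3}\mathcal V^{1/3}$ is minimax under noisy gradient feedback (Besbes et al., 2015). Zhang et al. (2018) obtained the optimal path-length bound by aggregating learners under a nonuniform prior. With unlimited computation and one kernel, their result already removes the factor $\ln T$. Dynamic bounds in terms of the RKHS path length appear in Bedi et al. (2019), Rokhlin (2025), and Rokhlin and Karapetyants (2026).

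**Borrowed tools.** Treating fine-scale residuals independently across regions is the idea of the multiresolution approximation of Katzfuss (2017). Grid interpolation with the fast Fourier transform (FFT) is used by Wilson and Nickisch (2015), and periodic rebuilding of a convolution by Reif and Tate (1997). We combine kernels with the group version of the $p$-norm algorithm (Herbster and Warmuth, 2001; Kakade et al., 2012), and clip predictions in the manner of Cutkosky and Orabona (2018).

### 1.2 Our contributions

**c1)** An exact layered representation of an RKHS is constructed. It yields static, switching and dynamic regret bounds for every time budget (Theorems 1 and 2, Lemma 3). The bounds are deterministic, have no factor $\ln T$, and allow convex combinations of kernels as benchmarks.

**c2)** The minimax regret against functions drifting in the uniform norm is determined, up to a logarithm in one borderline case. It is attained in sub-linear time per slot without knowing the drift (Theorem 3).

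**c3)** Lower bounds are proved for kernel evaluations, fixed feature maps, and uniform drift (Theorem 4).

Table 1 summarizes the trade-offs. For $d=3$, the time per slot falls from $T$ to $T^{1/5}$.

| Method | Static regret beyond $\sqrt T$ | Budget for regret $\sqrt T$ |
|---|---|---|
| AdaRaker, stored samples | $TB^{-1/2}$ | $T$ |
| Chaining trees | $T^{1-1/d}$ | not attained |
| Any $B$ fixed features | at least $TB^{-1/2-1/d}$ | at least $T^{d/(d+2)}$ |
| AdaLaker, general kernels | $T^{1-1/d}B^{-1/2}$ (tight) | $T^{(d-2)/d}$ |
| AdaLaker, shift-invariant kernels | $T^{1-1/d}B^{-1/2-1/d}$ | $T^{(d-2)/(d+2)}$ |

*Table 1: Worst-case orders, up to logarithms, for $d\ge3$ under the smoothness used by Shen et al. (2019).*

**Outline.** Section 2 states the problem. Sections 3 and 4 treat static and dynamic environments, and Section 5 gives the lower bounds. Section 6 concludes, and proofs are in the appendices.

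**Notation.** The symbols $\lesssim$ and $\gtrsim$ hide positive factors depending only on $d$ and the parameters $s,\sigma$ defined below. The symbol $\tilde O$ also hides powers of $\ln T$, where $T\ge3$. For a tuple $\Theta=(\theta_p)_p$ of Hilbert space vectors, $\|\Theta\|_r:=(\sum_p\|\theta_p\|^r)^{1/r}$. Finally, $[a]^+:=\max\{a,0\}$.

## 2. Preliminaries and Problem Statement

Let $\kappa_1,\dots,\kappa_P$ be kernels with RKHSs $\mathcal H_p$ and feature maps $\phi_p(\mathbf x):=\kappa_p(\mathbf x,\cdot)$. A multi-kernel function is a tuple $f=(f^{(p)})_p$ with $f^{(p)}\in\mathcal H_p$, evaluated as $f(\mathbf x)=\sum_pf^{(p)}(\mathbf x)$. The benchmark class is $\mathcal F:=\{f:\|f\|_1\le R\}$, the convex hull of the $P$ balls of radius $R$.

In slot $t$ the learner sees $\mathbf x_t$, predicts $\hat y_t\in[-R,R]$, and then sees $y_t$. A benchmark incurs the loss
$$\mathcal L_t(f):=\mathcal C(f(\mathbf x_t),y_t)+\rho(\|f\|_1),$$
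where the regularizer $\rho\ge0$ may be zero. The learner's loss $\hat{\mathcal L}_t$ is $\mathcal C(\hat y_t,y_t)$ plus the regularizer of its own parameters, as in Shen et al. (2019). We assume the following.

**(as1)** *Each $\mathcal C(\cdot,y_t)$ is convex and $L$-Lipschitz on $[-R,R]$. The function $\rho$ is convex, nondecreasing and $L$-Lipschitz on $[0,R]$.*

**(as2)** *Inputs lie in $\mathcal X:=[-1,1]^d$, and $\kappa_p(\mathbf x,\mathbf x)\le1$ on $\mathcal X$.*

**(as3)** *There are $s,\sigma>0$ such that, for every $p$ and $\mathbf x'\in\mathcal X$, some $\mathcal H_p$-valued polynomial $Q$ of degree less than $s$ satisfies $\|\phi_p(\mathbf x)-Q(\mathbf x)\|\le\sigma\|\mathbf x-\mathbf x'\|^s$ on $\mathcal X$.*

A shift-invariant kernel $\kappa(\mathbf x,\mathbf x')=\mathbb E\,e^{i\mathbf v^\top(\mathbf x-\mathbf x')}$ satisfies (as3) with
$$\sigma=2\big(\mathbb E\|\mathbf v\|^{2s}\big)^{1/2}.\tag{1}$$
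To see this, identify $\phi(\mathbf x)$ with $e^{i\mathbf v^\top\mathbf x}$ in $L^2$ of the spectral measure. The Taylor polynomial of $e^{iu}$ of degree $\lceil s\rceil-1$ has remainder at most $2|u|^s$. Apply this with $u=\mathbf v^\top(\mathbf x-\mathbf x')$, and project the coefficients onto the RKHS.

The theorems of Shen et al. require $\mathbb E\|\mathbf v\|^2<\infty$, so **their kernels satisfy (as3) with $s=1$**. Their bound on the $\ell_1$-norm of the expansion coefficients can serve as $R$. They assume convexity of the regularized loss, while (as1) asks it of both terms, as holds in all their examples. Gaussian and Cauchy kernels admit every $s$. Laplacian kernels, whose second moment is infinite, admit $s=1/2$.

For a sequence $f_1,\dots,f_T\in\mathcal F$, let
$$\mathrm{Reg}(f_{1:T}):=\sum_{t=1}^T\big(\hat{\mathcal L}_t-\mathcal L_t(f_t)\big).$$
The static regret $\mathrm{Reg}^{\rm s}$ is its supremum over constant sequences. The learner knows $T,R,L,s,\sigma$, but nothing about the dynamics. Time is counted in exact real operations, with a kernel, loss or subgradient evaluation costing $O(d)$.

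The need for order $T$ RFs is not an artifact of the earlier proof. Take $\epsilon=1/(2D)$ and $\kappa(\mathbf x,\mathbf x')=1-\epsilon+\epsilon\cos(\pi(x_1-x_1'))$. With probability at least $1/2$, all $D$ sampled frequencies vanish, and every RF predictor is constant. The function $\sqrt\epsilon\cos(\pi x_1)$ has norm at most one. Use it to label inputs drawn uniformly from $\{\mathbf 0,\mathbf e_1\}$. The expected regret under the absolute loss is then at least $T/\sqrt{8D}$.

## 3. Online MKL in Static Environments

This section develops a **la**yered multi-**ker**nel learner, abbreviated **Laker**. Set $\alpha:=s/d$. Let $\beta:=2$ if the kernels are shift-invariant, and $\beta:=1$ otherwise. For $\alpha<1/2$ and an integer budget $1\le B\le T$, define
$$\gamma:=B^{-1/2-(\beta-1)\alpha},\qquad B_*:=\begin{cases}\lceil T^{(d-2s)/d}\rceil,&\beta=1,\\ \lceil T^{(d-2s)/(d+2s)}\rceil,&\beta=2.\end{cases}\tag{2}$$
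Then $B\ge B_*$ implies $\gamma\le T^{\alpha-1/2}$. For $\alpha\ge1/2$ we always take $B=B_*:=\lceil\ln^2T\rceil$ and $\gamma:=0$.

### 3.1 Layered single kernel learning

Splitting the data among $n$ independent learners reduces the work of each, but can multiply the regret by $\sqrt n$. A component of the feature map with small norm can afford this factor. We therefore decompose $\phi$ into layers of decreasing norm, and split the smaller layers more finely.

Partition $\mathcal X$ into $2^{kd}$ dyadic *cells of level $k$*, with side $h_k=2^{1-k}$. Let $\mu:=\lceil s\rceil$. The *nodes* of a cell with lower corner $\mathbf c$ are the points $\mathbf c+h_k\mathbf j/\mu$, where $\mathbf j\in\mathbb Z_{\ge0}^d$ and $\sum_ij_i<\mu$. Their number $\nu$ depends only on $d$ and $s$. Lagrange interpolation at these nodes reproduces all polynomials of degree less than $\mu$ (Nicolaides, 1972).

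Write $I_k\phi(\mathbf x)=\sum_{\mathbf u}\ell_{\mathbf u}(\mathbf x)\phi(\mathbf u)$ for the interpolant on the level-$k$ cell of $\mathbf x$, and put $I_{-1}:=0$. For $s=1$, this is simply $\phi$ at the corner of the cell.

By scaling, $\sum_{\mathbf u}|\ell_{\mathbf u}(\mathbf x)|\le c_0$ for some $c_0=c_0(d,s)\ge1$. Applying (as3) at $\mathbf x'=\mathbf x$ gives $\|\phi(\mathbf x)-I_k\phi(\mathbf x)\|\le c_0\sigma(\sqrt d\,h_k)^s$. Hence, with $A:=c_0(1+2\sigma(4\sqrt d)^s)$,
$$\|\phi(\mathbf x)-I_k\phi(\mathbf x)\|\le A2^{-ks},\qquad\|I_k\phi(\mathbf x)-I_{k-1}\phi(\mathbf x)\|\le A2^{-ks}.\tag{3}$$

For a horizon $\tau\le T$, set
$$b:=\Big[\Big\lfloor\log_2\frac{B^{\beta/d}}{2\mu}\Big\rfloor\Big]^+,\qquad W:=\lceil\tau/B\rceil,\qquad K:=b+\Big\lfloor\frac{\log_2W}{d}\Big\rfloor.$$
The layers, and the groups into which they split the slots, are as follows.

- For $0\le k\le K$, let $\psi_k:=I_k\phi-I_{k-1}\phi$. The group of slot $t$ is the cell of level $[k-b]^+$ containing $\mathbf x_t$. There are $n_k:=2^{[k-b]^+d}$ groups.
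- Let $\psi_{K+1}:=\phi-I_K\phi$. The group of slot $t$ is the time window $\lceil t/B\rceil$. There are $n_{K+1}:=W$ groups.

Put $a_k:=A2^{-s\min\{k,K\}}\sqrt{n_k}$ and $\Gamma:=\sum_{k=0}^{K+1}a_k$. Form the direct sum of one copy of $\mathcal H$ for each layer and group. In this space define $Uf$ and $\mathbf z_t$ by
$$(Uf)_{k,i}:=\sqrt{\frac{a_k}{\Gamma n_k}}\,f,\qquad(\mathbf z_t)_{k,i}:=\sqrt{\frac{\Gamma n_k}{a_k}}\,\psi_k(\mathbf x_t)\,\mathbb 1\{t\text{ is in group }i\text{ of layer }k\}.\tag{4}$$

**Lemma 1.** *Under (as2) and (as3), $U$ is a linear isometry, and for all $f\in\mathcal H$ and $t\le\tau$,*
$$f(\mathbf x_t)=\langle Uf,\mathbf z_t\rangle,\qquad\|\mathbf z_t\|\le\Gamma\lesssim1+\gamma\tau^{1/2-\alpha}.\tag{5}$$
*Suppose $\theta$ starts at zero and is updated once per slot as $\theta\leftarrow c\,\theta+c'\mathbf z_t$, with arbitrary scalars $c,c'$. Then $\theta$ can be maintained, and $\|\theta\|$ and $\langle\theta,\mathbf z_t\rangle$ computed, in amortized time $\lesssim B\ln^2T$ per slot.*

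**Proof.** See Appendix A. ∎

Thus the representation has no approximation error. A small budget only increases the norm of the features.

### 3.2 Laker for online MKL

Apply (4) to every kernel, and collect the features in $Z_t:=(\mathbf z_{p,t})_p$. The state is a tuple $\Theta=(\theta_p)_p$. With $r:=\max\{2,\ln P\}$, its weight vector is
$$w(\Theta):=\nabla\tfrac12\|\Theta\|_r^2=\Big(\big(\|\theta_p\|/\|\Theta\|_r\big)^{r-2}\theta_p\Big)_p,\qquad w(0):=0.$$
Given a direction $G_t$ and a stepsize $\eta$, the update is
$$\Theta'=\Theta_t-\eta G_t,\qquad\Theta_{t+1}=\min\{1,R/\|\Theta'\|_r\}\,\Theta'.\tag{6}$$
Let $\mathrm{clip}$ denote projection onto $[-R,R]$, and set $\tilde{\mathcal C}_t(y):=\mathcal C(\mathrm{clip}(y),y_t)+L[|y|-R]^+$. This function is convex and $L$-Lipschitz on $\mathbb R$.

> **Algorithm 1: Laker with horizon $\tau$**
>
> Initialize $\Theta_1=0$ and $\eta=R/(4L\Gamma\sqrt{r\tau})$. For $t=1,\dots,\tau$:
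>
> 1. Receive $\mathbf x_t$, compute $\tilde y_t=\langle w(\Theta_t),Z_t\rangle$, and predict $\hat y_t=\mathrm{clip}(\tilde y_t)$.
> 2. Incur $\hat{\mathcal L}_t=\mathcal C(\hat y_t,y_t)+\rho(\|\Theta_t\|_r)$.
> 3. Take $g_t\in\partial\tilde{\mathcal C}_t(\tilde y_t)$ and a subgradient $\rho'_t\in[0,L]$ of $\rho$ at $\|\Theta_t\|_r$.
> 4. Apply (6) with $G_t=g_tZ_t+\rho_t'\Theta_t/\|\Theta_t\|_r$, omitting the last term if $\Theta_t=0$.

**Memory requirement and computational complexity.** Laker uses only the operations of Lemma 1, so its amortized time is $\tilde O(PB)$ per slot. Its memory is $\tilde O(P\tau)$ for $\beta=1$, and $\tilde O(P\tau B)$ for $\beta=2$.

### 3.3 Static regret analysis of Laker

We first allow the benchmark to move, as Section 4 will require.

**Lemma 2.** *Under (as1)–(as3), for all $n\le\tau$ and $f_1,\dots,f_n\in\mathcal F$, Laker satisfies*
$$\sum_{t=1}^n\big(\hat{\mathcal L}_t-\mathcal L_t(f_t)\big)\le4L\Gamma\sqrt{r\tau}\,\Big(R+\sum_{t<n}\|f_{t+1}-f_t\|_1\Big).$$

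**Proof.** See Appendix B. ∎

From now on, let $\Lambda:=LR\sqrt r$.

**Theorem 1.** *Under (as1)–(as3), Laker with $\tau=T$ satisfies, for every data sequence,*
$$\mathrm{Reg}^{\rm s}\lesssim\Lambda\big(\sqrt T+\gamma T^{1-\alpha}\big).$$
*In particular, $\mathrm{Reg}^{\rm s}\lesssim\Lambda\sqrt T$ when $B\ge B_*$.*

**Proof.** Apply Lemma 2 to a constant sequence, and use (5) and (2). ∎

## 4. Online MKL in Environments with Unknown Dynamics

### 4.1 AdaLaker with an ensemble of horizons

The best horizon depends on the dynamics, and it determines the layers as well as the stepsize. **Ada**ptive Laker therefore runs several horizons in parallel.

> **Algorithm 2: AdaLaker**
>
> For $j=0,\dots,\lceil\log_2T\rceil$, expert $j$ runs Laker with horizon $\tau_j=\lceil T/2^j\rceil$, restarting every $\tau_j$ slots. Its initial weight is $q_j=2^{-j}$. In each slot:
>
> 1. With normalized weights $\bar q_j$, predict $\hat y_t=\sum_j\bar q_j\hat y_t^{(j)}$.
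> 2. Incur $\hat{\mathcal L}_t=\mathcal C(\hat y_t,y_t)+\sum_j\bar q_j\,\rho(\|\Theta^{(j)}_t\|_r)$.
> 3. Update each expert, and multiply $q_j$ by $\exp\big(-\hat{\mathcal L}^{(j)}_t/(LR\sqrt T)\big)$.

### 4.2 Dynamic regret analysis of AdaLaker

The analysis starts with a path-length bound. It covers, in particular, every benchmark with fewer than $m$ switches of function or kernel.

**Lemma 3.** *Assume (as1)–(as3), and let $m\in\{1,\dots,T\}$. If $f_t\in\mathcal F$ and $\sum_{t<T}\|f_{t+1}-f_t\|_1\le2R(m-1)$, then AdaLaker satisfies*
$$\mathrm{Reg}(f_{1:T})\lesssim\Lambda\big(\sqrt{Tm}+\gamma T^{1-\alpha}m^\alpha\big).$$
*For $B\ge B_*$, the bound is $\lesssim\Lambda\sqrt{Tm}$.*

**Proof.** See Appendix C. ∎

For any nonempty $\mathcal F'\subseteq\mathcal F$, such as the union of the $P$ balls, define
$$\mathrm{Reg}^{\rm d}:=\sum_{t=1}^T\Big(\hat{\mathcal L}_t-\inf_{f\in\mathcal F'}\mathcal L_t(f)\Big),\qquad\mathcal V:=\sum_{t<T}\sup_{f\in\mathcal F'}|\mathcal L_{t+1}(f)-\mathcal L_t(f)|.\tag{7}$$

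**Theorem 2.** *Assume (as1)–(as3), and put $v:=\mathcal V/\Lambda$. AdaLaker takes amortized time $\lesssim PB\ln^3T$ per slot, and for every data sequence,*
$$\mathrm{Reg}^{\rm d}\lesssim\Lambda\Big(\sqrt T+T^{2/3}v^{1/3}+\gamma T^{1-\alpha}+(\gamma T)^{\frac1{1+\alpha}}v^{\frac\alpha{1+\alpha}}\Big).\tag{8}$$
*In particular, for $B\ge B_*$,*
$$\mathrm{Reg}^{\rm d}\lesssim\Lambda\sqrt T+\Lambda^{2/3}T^{2/3}\mathcal V^{1/3}.\tag{9}$$
*For independent random data, both bounds also hold for $\mathbb E\,\mathrm{Reg}^{\rm d}$ when $\mathcal L_t(f)$ is replaced by $\mathbb E\,\mathcal L_t(f)$ in (7).*

**Proof.** See Appendix D. ∎

For the kernels of Shen et al., $s=1$ and $\beta=2$. Thus (9) needs only $B_*=\lceil T^{(d-2)/(d+2)}\rceil$ when $d\ge3$. Their bound omits the term $\sqrt T$, but its proof needs $\mathcal V\ge T^{-1/2}$, in which case that term is dominated. Even with $B=1$, (8) is sub-linear whenever $\mathcal V=o(T)$.

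**Remark 1.** For the realized losses in (7), replaying the previous minimizer is known to give regret $O(1+\mathcal V)$; see Campolongo and Orabona (2021). That rule can have linear static regret, and linear regret on i.i.d. data, where the expected losses do not vary. AdaLaker satisfies Lemma 3 and both forms of Theorem 2 at once.

We next measure the movement of the benchmark through its predictions. Define the *uniform drift*
$$S:=\frac1R\sum_{t<T}\|f_{t+1}-f_t\|_\infty,\qquad\|f\|_\infty:=\sup_{\mathbf x\in\mathcal X}|f(\mathbf x)|.$$
It is at most the path length divided by $R$, and it does not depend on which kernels represent the functions. Such a benchmark can be followed to accuracy $R\delta$ with $S/\delta$ switches. Optimizing $\delta$ in the switching bound of Shen et al. gives $\tilde O(\sqrt T+T^{2/3}S^{1/3})$. The next theorem improves this exponent in every dimension.

**Theorem 3.** *Assume (as1)–(as3) and $\rho=0$. One can add $O(\ln T)$ deterministic experts to AdaLaker, at extra time $\tilde O(PT^{d/(d+2s)})$ per slot, so that the preceding regret bounds remain valid and every sequence in $\mathcal F$ satisfies*
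$$\mathrm{Reg}(f_{1:T})\lesssim\Lambda\big(\sqrt T+\Phi(S)\big),\qquad\Phi(S):=\begin{cases}T^{\frac{2d}{3d+2s}}S^{\frac{d+2s}{3d+2s}},&d>2s,\\ \sqrt{TS}\,\ln T,&d=2s,\\ \sqrt{TS},&d<2s.\end{cases}$$

**Proof.** See Appendix E. ∎

For Gaussian and Cauchy dictionaries one may take $s>d/2$. The regret is then $O(\sqrt{T(1+S)})$ in every fixed dimension.

## 5. Lower Bounds

In this section the loss is $|\hat y-y|$, with $P=L=R=1$ and $\rho=0$. The parameters $d,s,\sigma$ are fixed, all kernels satisfy (as2) and (as3), and learners may randomize.

**Theorem 4.**

*(a) Suppose a learner accesses the kernel only through at most $BT$ evaluations, at points of its choice. Then for some kernel and some i.i.d. data,*
$$\mathbb E\,\mathrm{Reg}^{\rm s}\gtrsim\sqrt T+T^{1-\alpha}B^{-1/2}.$$

*(b) For each $D\ge1$ there is a shift-invariant kernel with the following property. Suppose a learner draws a $D$-dimensional function space independently of the data, and selects its predictor from that space before seeing each input, with clipping allowed. Then for some i.i.d. data,*
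$$\mathbb E\,\mathrm{Reg}^{\rm s}\gtrsim TD^{-1/2-\alpha}.$$

*(c) For each $0<S\le T$ there are a shift-invariant kernel and random data for which every learner satisfies*
$$\mathbb E\sup\mathrm{Reg}(f_{1:T})\gtrsim\sqrt{T(1+S)}+T^{\frac{2d}{3d+2s}}S^{\frac{d+2s}{3d+2s}},$$
*where the supremum is over sequences in $\mathcal F$ with uniform drift at most $S$.*

**Proof.** See Appendix F. ∎

For general kernels with $d>2s$, part (a) shows that Theorem 1 is tight at every budget, up to logarithms in the running time. Expected losses of i.i.d. data have zero variation, so order $B_*$ evaluations per slot are also necessary for the stochastic form of (9).

Part (b) shows that regret $O(\sqrt T)$ requires order $T^{d/(d+2s)}$ fixed features, whether they are random, orthogonal, or obtained by Mercer truncation. This exceeds both values of $B_*$ by a power of $T$. Part (c) shows that Theorem 3 is tight in $T$ and $S$, apart from the logarithm at $d=2s$.

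## 6. Concluding Remarks

An exact layered representation gives the dynamic regret of AdaRaker deterministically, without the logarithmic factor, and in polynomially less time. The underlying decomposition also yields the minimax rate under uniform drift.

The gains in the exponents shrink as $d/s$ grows, and the FFT variant saves time at the expense of memory. Two questions remain open: whether $(d-2s)/(d+2s)$ is the optimal exponent for shift-invariant kernels, and whether the last term of (8) is necessary.

## Appendix A. Proof of Lemma 1

**Representation.** By (4), $\|Uf\|^2=\sum_k(a_k/\Gamma)\|f\|^2=\|f\|^2$. The layers sum to $\phi$, so $\langle Uf,\mathbf z_t\rangle=\sum_k\langle f,\psi_k(\mathbf x_t)\rangle=f(\mathbf x_t)$. By (3), $n_k\|\psi_k(\mathbf x_t)\|^2\le a_k^2$. Hence $\|\mathbf z_t\|^2\le\Gamma\sum_ka_k=\Gamma^2$.

**Size of $\Gamma$.** We have $2^b\ge B^{\beta/d}/(4\mu)$ and $2^K\ge(B^\beta W)^{1/d}/(8\mu)$. Therefore
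$$a_{K+1}\le A(8\mu)^sB^{-\beta\alpha}W^{1/2-\alpha}.\tag{10}$$
The terms with $k\le b$ sum to at most $A/(1-2^{-s})$. For $b\le k\le K$, the terms are geometric with ratio $2^{d/2-s}$. There are three cases.

- If $\alpha<1/2$, these terms sum to $\lesssim a_K$, and $a_K\le a_{K+1}$ because $n_K\le W$. Substituting $W\le\max\{1,2\tau/B\}$ in (10) gives (5).
- If $\alpha>1/2$, they decrease geometrically, and (10) is $\lesssim1$.
- If $\alpha=1/2$, there are $O(\ln T)$ of them, each equal to $A2^{-bs}\lesssim B^{-1/2}\le1/\ln T$. Again (10) is $\lesssim1$.

**Running time.** Keep the factor $c$ in a global multiplier, and clear the state if $c=0$. Update the norm through
$$\|c\theta+c'\mathbf z_t\|^2=c^2\|\theta\|^2+2cc'\langle\theta,\mathbf z_t\rangle+c'^2\|\mathbf z_t\|^2.$$
Each coordinate $\theta_{k,i}$ is a finite kernel expansion. It is created on first use and located through a balanced search tree.

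A slot touches one coordinate in each of the $K+2=O(\ln T)$ layers. It evaluates that function at no more than $2\nu$ points, and adds kernel sections at the same points. Computing $\|\mathbf z_t\|$ takes $O(\nu^2)$ kernel evaluations per layer. It remains to handle one coordinate in amortized time $\lesssim B\ln T$.

A coordinate of layer $K+1$ is touched in at most $B$ slots, so a list of $2\nu B$ terms suffices. If $k\le K$ and $b=0$, all slots of a group use the same nodes, at most $2\nu$ in number.

Now let $k\le K$ and $b\ge1$. The nodes of levels $k$ and $k-1$ used by a group lie in its cell, on a lattice of spacing $h_k/\mu$. This lattice has $n\le\mu2^b$ points per side, and $(2n)^d\le B^\beta$. For $\beta=1$, a list with repeated nodes merged therefore has length at most $B$.

For $\beta=2$, keep a list of recent terms and a table holding the sum of all older terms at the lattice points. An evaluation needs one table entry and one pass through the list. After every $B$ updates of the coordinate, add the list to the table and empty the list.

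By shift invariance, this addition is a convolution with the kernel values at the lattice differences. Writing indices in base $2n$ turns it into a one-dimensional convolution of length $O(B^2)$. The FFT computes it in time $O(B^2(d+\ln B))$, including the kernel evaluations. This is $O(B(d+\ln B))$ per update. A table is allocated only at its first use, which gives the memory bounds of Section 3.2. ∎

## Appendix B. Proof of Lemma 2

We first prove a standard tracking bound for (6).

**Lemma 4.** *Run (6) from $\Theta_1=0$ in a finite product of Hilbert spaces, with $r\ge2$ and $\|G_t\|_r\le G$. If $\|w_t^*\|_1\le R$ for all $t$, then*
$$\sum_{t=1}^n\langle G_t,w(\Theta_t)-w_t^*\rangle\le\frac R\eta\Big(\frac R2+\sum_{t<n}\|w^*_{t+1}-w_t^*\|_1\Big)+\frac{\eta rG^2n}2.$$

**Proof.** Along a line, let $F(x):=\|\Theta+x\Delta\|_r^r$. Differentiation and Hölder's inequality give $F''\le r(r-1)F^{1-2/r}\|\Delta\|_r^2$. Since $2/r\le1$, it follows that $(\frac12F^{2/r})''\le(r-1)\|\Delta\|_r^2$ wherever $F>0$. On a line through the origin, $\frac12F^{2/r}$ is a quadratic with second derivative $\|\Delta\|_r^2$, so the bound holds there too.

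Set $E_t(\Theta):=\frac12\|\Theta\|_r^2-\langle w_t^*,\Theta\rangle$. Taylor's theorem now yields
$$E_t(\Theta')\le E_t(\Theta_t)-\eta\langle G_t,w(\Theta_t)-w_t^*\rangle+\eta^2rG^2/2.$$
The derivative of $x\mapsto E_t(x\Theta')$ is at least $\|\Theta'\|_r(x\|\Theta'\|_r-R)$. Hence the rescaling in (6) does not increase $E_t$, and $\Theta'$ may be replaced by $\Theta_{t+1}$ on the left.

Sum over $t$, using $E_1(0)=0$, $E_n\ge-R^2/2$, and $E_{t+1}(\Theta_{t+1})-E_t(\Theta_{t+1})\le R\|w^*_{t+1}-w^*_t\|_1$. ∎

To prove Lemma 2, let $w_t:=w(\Theta_t)$ and $w_t^*:=Uf_t$, with $U$ applied to each kernel. Since $|f_t(\mathbf x_t)|\le R$, convexity and (5) give
$$\mathcal C(\hat y_t,y_t)-\mathcal C(f_t(\mathbf x_t),y_t)\le\tilde{\mathcal C}_t(\tilde y_t)-\tilde{\mathcal C}_t(f_t(\mathbf x_t))\le g_t\big(\tilde y_t-f_t(\mathbf x_t)\big)=g_t\langle Z_t,w_t-w_t^*\rangle.\tag{11}$$
Next, $\langle\Theta_t,w_t\rangle=\|\Theta_t\|_r^2$ and $\langle\Theta_t,w_t^*\rangle\le\|\Theta_t\|_r\|f_t\|_1$. For $\Theta_t\ne0$, this implies
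$$\rho(\|\Theta_t\|_r)-\rho(\|f_t\|_1)\le\rho'_t\big\langle\Theta_t/\|\Theta_t\|_r,\;w_t-w_t^*\big\rangle.$$
For $\Theta_t=0$, the left side is nonpositive. Thus $\hat{\mathcal L}_t-\mathcal L_t(f_t)\le\langle G_t,w_t-w_t^*\rangle$.

Finally, $\|G_t\|_r\le LP^{1/r}\Gamma+L\le4L\Gamma$, because $P^{1/r}\le e$ and $\Gamma\ge1$. Since $U$ preserves the norms and the path length, Lemma 4 with the stated $\eta$ completes the proof. ∎

## Appendix C. Proof of Lemma 3

We use the standard guarantee for exponential weights (Cesa-Bianchi and Lugosi, 2006, Chapter 2). Suppose the experts' losses in each slot lie in an interval of length $\Delta$, and the learning rate is $\epsilon$. Then the weighted loss exceeds that of an expert with prior probability $q$ by at most $\ln(1/q)/\epsilon+\epsilon\Delta^2T/8$ in total.

Here $\Delta=3LR$. The initial weights sum to at most $4$, even after adding the experts of Appendix E. By Jensen's inequality, an expert with initial weight $2^{-j}$ satisfies
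$$\sum_t\big(\hat{\mathcal L}_t-\hat{\mathcal L}_t^{(j)}\big)\le(j+3)LR\sqrt T.\tag{12}$$

Take $j=\lceil\log_2m\rceil$, so that (12) is $\lesssim\Lambda\sqrt{Tm}$. This expert has $\tau_j\le2T/m$ and at most $2m$ runs. Summing Lemma 2 over the runs and using (5) bounds its regret by
$$16\Lambda m\,\Gamma\sqrt{\tau_j}\lesssim\Lambda m\big(\sqrt{T/m}+\gamma(T/m)^{1-\alpha}\big).$$
This proves the first claim. If $B\ge B_*$, then either $\gamma=0$, or $\alpha<1/2$ and $\gamma T^{1-\alpha}m^\alpha\le\sqrt{Tm}$. ∎

## Appendix D. Proof of Theorem 2

The running time follows from Lemma 1, since there are $O(\ln T)$ experts. For the regret we use the blocking argument of Besbes et al. (2015).

Split the horizon into $m$ consecutive blocks of length at most $\lceil T/m\rceil$. On each block, take an $\epsilon$-minimizer over $\mathcal F'$ of its first loss. At any later slot of the block, its loss exceeds the infimum by at most $\epsilon$ plus twice the variation within the block. The resulting sequence has fewer than $m$ switches. Applying Lemma 3 and letting $\epsilon\to0$ gives
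$$\mathrm{Reg}^{\rm d}\lesssim\Lambda\Big(\sqrt{Tm}+\gamma T^{1-\alpha}m^\alpha+(\lceil T/m\rceil-1)v\Big).\tag{13}$$

If $v=0$, take $m=1$. Otherwise set
$$m_1:=T^{1/3}v^{2/3},\qquad m_2:=(T^\alpha v/\gamma)^{1/(1+\alpha)},\qquad m:=\min\{T,\,1+\lfloor\min(m_1,m_2)\rfloor\},$$
with $m_2=\infty$ if $\gamma=0$.

The first term of (13) is at most $\sqrt T+T^{2/3}v^{1/3}$. The second vanishes if $\gamma=0$. Otherwise $\alpha<1/2$, and it is at most $\gamma T^{1-\alpha}(1+m_2^\alpha)=\gamma T^{1-\alpha}+Tv/m_2$. The third vanishes if $m=T$, and is otherwise at most $Tv/m_1+Tv/m_2$. Since
$$Tv/m_1=T^{2/3}v^{1/3},\qquad Tv/m_2=(\gamma T)^{\frac1{1+\alpha}}v^{\frac\alpha{1+\alpha}},$$
we obtain (8). For $B\ge B_*$, Lemma 3 lets us drop the second term of (13), and the same argument with $m_2=\infty$ gives (9).

For random data, choose the block minimizers for the expected losses. These functions are deterministic, so taking expectations in Lemma 3 gives (13) in expectation. ∎

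## Appendix E. Proof of Theorem 3

We construct an expert for each guess $\hat S\in(0,T]$, and analyze it when $S\le\hat S$. Put
$$N_k:=2^{kd},\qquad\delta_k:=2^{-k(s+d/2)}.$$
Let $\bar K$ be the least $k$ with $\delta_k\le T^{-1/2}$. In this appendix, $K$ denotes the largest $k\le\bar K$ with $\hat SN_k\le T\delta_k$. It exists because $k=0$ qualifies, and it satisfies $N_K\lesssim T^{d/(d+2s)}$.

**Decomposing the benchmark.** For $0\le k\le K$, set $\bar f_{k,1}:=f_1$. For $t>1$, keep $\bar f_{k,t}:=\bar f_{k,t-1}$ if $\|f_t-\bar f_{k,t-1}\|_\infty\le R\delta_k$, and otherwise set $\bar f_{k,t}:=f_t$. Each change uses more than $\delta_k$ of the drift, so there are at most $\hat S/\delta_k$ changes.

Let $e_{k,t}:=\bar f_{k,t}-\bar f_{k-1,t}$, with $\bar f_{-1,t}:=0$. Then $\|e_{k,t}\|_1\le2R$ and $\|e_{k,t}\|_\infty\lesssim R\delta_k$, and $e_{k,t}$ changes at most $2\hat S/\delta_k$ times. Telescoping gives
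$$\bar f_{K,t}=\sum_{k=0}^KI_ke_{k,t}+\sum_{k=0}^K(I_K-I_k)e_{k,t}+(\bar f_{K,t}-I_K\bar f_{K,t}).\tag{14}$$

**The expert.** Each term of (14), evaluated at $\mathbf x_t$, is the inner product of a known feature with a comparator.

1. For $I_ke_{k,t}$, the feature is the vector of Lagrange weights in $\mathbb R^{\nu N_k}$, with Euclidean norm at most $c_0$. The comparator lists the values of $e_{k,t}$ at the level-$k$ nodes. Its norm is $\lesssim R\delta_k\sqrt{N_k}=R2^{-ks}$.
2. For $(I_K-I_k)e_{k,t}$, the feature is $((I_K-I_k)\phi_p(\mathbf x_t))_p$, with $r$-norm $\lesssim2^{-ks}$ by (3). The comparator is $e_{k,t}$.
3. For the last term, the feature is $(\phi_p(\mathbf x_t)-I_K\phi_p(\mathbf x_t))_p$, with $r$-norm $\lesssim2^{-Ks}$. The comparator is $\bar f_{K,t}$.

Run one copy of (6) for each term, with radius equal to the stated bound on its comparator. Restart the copy of type 3 every $N_K$ slots. The expert adds all the linear predictions to obtain $\tilde y_t$, and outputs $\mathrm{clip}(\tilde y_t)$. Every copy uses as its direction its own feature times one common $g_t\in\partial\tilde{\mathcal C}_t(\tilde y_t)$.

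Each state involves at most $2\nu N_K$ points per kernel. The expert therefore takes time $\tilde O(PN_K)$ per slot.

**Its regret.** Consider a copy with radius $R'$, direction bound $G$, horizon $n$, and at most $J$ changes of comparator. Lemma 4 with $\eta=(R'/G)\sqrt{(1+J)/(rn)}$ bounds its linear regret by $\frac52R'G\sqrt{rn(1+J)}$. Taking $n=T$ and $J=2\hat S/\delta_k$, the copies of types 1 and 2 at level $k$ contribute
$$\lesssim\Lambda2^{-ks}\sqrt{T(1+\hat S/\delta_k)}.$$
For type 3, use the stepsize for $n=N_K$ and $J=0$. Summing Lemma 4 over its runs gives
$$\lesssim\Lambda2^{-Ks}\sqrt{N_K}\,\big(\lceil T/N_K\rceil+\hat S/\delta_K\big)\lesssim\Lambda T\delta_K,$$
where we used $N_K\lesssim T$ and $\hat S/\delta_K\le T/N_K$.

Now combine (14), the inequalities in (11), and $\|f_t-\bar f_{K,t}\|_\infty\le R\delta_K$. The expert's regret is
$$\lesssim\Lambda\Big(\sqrt T+T\delta_K+\sqrt{T\hat S}\sum_{k=0}^K2^{k(d-2s)/4}\Big).\tag{15}$$

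If $K=\bar K$, then $T\delta_K\le\sqrt T$. Otherwise the maximality of $K$ gives $T\delta_K\lesssim T(\hat S/T)^{(d+2s)/(3d+2s)}\le\Phi(\hat S)$. Here we used that the exponent is at least $1/2$ when $d\le2s$.

The sum in (15) is $\lesssim1$ if $d<2s$, and $\lesssim\ln T$ if $d=2s$. If $d>2s$, it is dominated by its last term, and $2^K\le(T/\hat S)^{2/(3d+2s)}$. In all three cases, (15) is $\lesssim\Lambda(\sqrt T+\Phi(\hat S))$.

**Unknown drift.** Define $\hat S_0$ by $\Phi(\hat S_0)=\sqrt T$. Add experts with guesses $\hat S_i=\min\{T,2^i\hat S_0\}$ and initial weights $2^{-i}$, stopping when the guess reaches $T$. There are $O(\ln T)$ of them.

For $S\le T$, choose the least $i$ with $\hat S_i\ge S$. The function $\Phi$ is a power of its argument with exponent in $[1/3,1/2]$. If $i\ge1$, it follows that $\Phi(\hat S_i)\le2\Phi(S)$ and $2^{(i-1)/3}\sqrt T\le\Phi(S)$. Thus, for every $i\ge0$, both (15) and the overhead (12) are $\lesssim\Lambda(\sqrt T+\Phi(S))$. For $S>T$, the trivial bound $2LRT$ suffices. ∎

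## Appendix F. Proof of Theorem 4

We begin with a classical construction. Take $\kappa\equiv1$ and independent uniform labels $\pm1$. Split the horizon into $m$ nearly equal blocks, and compare with the majority label of each block. Every learner has expected loss at least one per slot, so Khintchine's inequality gives expected regret $\gtrsim\sqrt{Tm}$. The choices $m=1$ and $m=1+\lfloor S/2\rfloor$ give the first terms in (a) and (c). It suffices to establish the remaining terms separately.

Let $\omega$ be the normalized autocorrelation of a smooth, nonnegative, nonzero function supported in $(-1/4,1/4)^d$. Then $\omega$ is smooth, positive definite and supported in $(-1/2,1/2)^d$, with $0\le\omega\le\omega(\mathbf 0)=1$. Divide $\mathcal X$ into $N=n^d$ equal cubes with centers $\mathbf u_i$. The bumps $\omega_i(\mathbf x):=\omega(n(\mathbf x-\mathbf u_i))$ have disjoint supports. Put $\epsilon:=c\,n^{-s}$, where $c=c(d,s,\sigma)\in(0,1]$ is sufficiently small.

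**Part (a).** We embed the hidden block structure of Cesa-Bianchi et al. (2015) in a smooth kernel. Choose the least $n$ with $N\ge T$, and let $M:=32B$. Give each center an independent uniform color $\chi_i\in\{1,\dots,M\}$, and use the feature map
$$\phi(\mathbf x):=\epsilon\sum_i\omega_i(\mathbf x)\,\mathbf e_{\chi_i}\in\mathbb R^M.$$
Its derivatives of order $j\le\mu$ have norm $\lesssim\epsilon n^j$. At distance $h$, its Taylor polynomial of degree $\mu-1$ thus has remainder $\lesssim\epsilon\min\{(nh)^{\mu-1},(nh)^\mu\}\le ch^s$. Hence (as2) and (as3) hold. A kernel evaluation reveals at most whether two centers have the same color.

Call half of the colors positive and half negative. Draw the inputs uniformly from the centers, and label them $\pm\delta$ according to their color, where $\delta:=\epsilon/\sqrt M$. A function of norm at most one then has zero loss. The expected number of distinct inputs is at least $\sum_t(1-(t-1)/N)\ge T/2$.

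For a center $i$ that occurs, let $X_i$ be the loss at its first occurrence. Let $Q_i$ count the evaluations that compare it with other centers. Condition on the inputs, the learner's random bits, and all colors except $\chi_i$. Each such evaluation now tests whether $\chi_i$ equals a specified color.

Simulate the learner, answering “no” to all these tests. Stop when $M/4$ distinct colors have been tested, or when it first predicts at $\mathbf u_i$, whichever comes first. Earlier labels do not depend on $\chi_i$. The true run therefore agrees with the simulation whenever $\chi_i$ is untested. There are two cases.

- If $M/4$ colors were tested, then $Q_i\ge M/4$ with conditional probability at least $3/4$.
- Otherwise, at least $M/4$ colors of each sign are untested. The conditional expectation of $X_i$ is then at least $(|\hat y-\delta|+|\hat y+\delta|)/4\ge\delta/2$.

In either case, $2X_i/\delta+16Q_i/(3M)$ has conditional expectation at least one. Sum over the centers that occur, and use $\sum_iQ_i\le2BT$. This gives
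$$\frac2\delta\,\mathbb E\sum_iX_i\ge\frac T2-\frac{32BT}{3M}=\frac T6.$$
For some fixed coloring, the expected regret is therefore at least $\delta T/12\gtrsim T^{1-\alpha}B^{-1/2}$.

**A kernel for parts (b) and (c).** Let
$$\kappa(\mathbf x,\mathbf x'):=1-\epsilon^2+\epsilon^2\omega(n(\mathbf x-\mathbf x')).$$
Its spectral moment of order $2s$ is $\lesssim\epsilon^2n^{2s}=c^2$, so (1) gives (as3). For $\xi\in\{\pm1\}^N$, define
$$f_\xi:=\delta\sum_i\xi_i\omega_i,\qquad\delta:=\epsilon/\sqrt N=cN^{-1/2-\alpha}.$$
This function has norm one in the RKHS of $\epsilon^2\omega(n(\mathbf x-\mathbf x'))$. Adding the constant kernel cannot increase the norm, so $f_\xi\in\mathcal F$.

**Part (b).** Choose the least $n$ with $N\ge64D$. Draw $\xi$ uniformly, draw inputs uniformly from the centers, and label them by $f_\xi$.

The positivity sets of a $D$-dimensional function space have VC dimension at most $D$. By Sauer's lemma, they induce at most $(eN/D)^D\le(64e)^{N/64}$ sign patterns on the centers. By Hoeffding's inequality, each pattern agrees with $\xi$ on more than $3N/4$ centers with probability at most $e^{-N/8}$.

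Since $N\ge64$, the product of these two bounds is below $1/2$. With probability at least $1/2$, every available predictor therefore has loss at least $\delta$ on a quarter of the centers. For some fixed $\xi$, the expected regret is at least $\delta T/8\gtrsim TD^{-1/2-\alpha}$.

**Part (c).** Choose the least $n$ with $N^{3/2+\alpha}\ge2T/S$. Present the centers cyclically. For each pass draw a fresh uniform $\xi$, and use $f_\xi$ both for the labels and as the benchmark.

The benchmark has zero loss. It changes fewer than $T/N$ times, each time by at most $2\delta$ in the uniform norm. Its drift is thus at most $2TN^{-3/2-\alpha}\le S$. Every label is $\pm\delta$ with a fresh uniform sign, so every learner has expected regret at least
$$\delta T\gtrsim T(S/T)^{\frac{1+2\alpha}{3+2\alpha}}=T^{\frac{2d}{3d+2s}}S^{\frac{d+2s}{3d+2s}}.\qquad∎$$
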